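# Spectral Embeddings without Eigenvalues: Dense Random Graphs Commute Only with Trivial Mates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bag-of-Nodes network is universal on graphs when its inputs contain both eigenvectors and eigenvalues. The eigenvalues are included because different graphs can have the same eigenvectors. We determine when this happens in dense random graphs. Let the edges of an $n$-vertex graph be independent, with arbitrary probabilities in $[\rho,1-\rho]$ for a fixed $\rho>0$. We prove that, with probability $1-e^{-\Omega(n)}$, every real matrix that commutes with the adjacency matrix $A$ and has a bounded number of distinct off-diagonal entries is a linear combination of $A$ and $I$. This extends the asymmetry of random graphs from permutation matrices to all such matrices. With the same probability, no other graph with an edge shares a full eigenbasis with the random graph, for the adjacency or normalized adjacency matrix. For the Laplacian, the only further exceptions are the complement and the complete graph. This proves the eigenvector counterpart of Haemers' conjecture. As a consequence, Bag-of-Nodes networks without eigenvalues are universal on one class of graphs that has probability $1-e^{-\Omega(n)}$ under all of these distributions.

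## 1 Introduction

How little does a graph model need in order to be expressive? The UBoN paper (Anonymous, n.d.) observes that message passing can be omitted. If each node receives its row of a suitable spectral embedding, then a node-wise MLP, a sum and a graph-level MLP are universal. The usual spectral embedding (SE) consists of eigenvectors only. UBoN adds eigenvalues to it, on the ground that two non-isomorphic graphs may have identical eigenvectors.

Such pairs exist. For example, all Cayley graphs of $\mathbb Z_2^m$ share an eigenbasis. These examples are highly structured, which leads to the following question: *does a typical graph share its eigenvectors with any other graph?* With eigenvalues in place of eigenvectors, this is the question behind Haemers' conjecture that almost all graphs are determined by their spectrum.

The difficulty is that the second graph is arbitrary and may depend on the first. Two symmetric matrices share an eigenbasis exactly when they commute, so we must solve $AB=BA$ in adjacency matrices $B$. A direct union bound fails. There are $2^{\binom n2}$ candidates, and each commutes with a uniformly random $A$ with probability at least $2^{-\binom n2}$, since $A$ may equal $B$. A proof must therefore explain why a solution has to resemble $A$.

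We show that, after fixing a small amount of side information, the entry $B_{ij}$ can be computed from row $i$ of $A$, and also from row $j$. These rows have only the entry $A_{ij}$ in common. An entropy argument then makes $B_{ij}$ a function of $A_{ij}$.

Our results concern graphs with independent edges whose probabilities are bounded away from 0 and 1. They hold with probability $1-e^{-\Omega(n)}$.

- We classify the real matrices with boundedly many distinct off-diagonal entries that commute with the adjacency matrix or the Laplacian (Theorem 1). Their diagonals are unrestricted, and they need not be symmetric.
- We list all graphs that share a full eigenbasis with the random graph, for the adjacency matrix, the Laplacian and two normalized matrices, including the one in UBoN (Theorem 2). Only trivial examples occur.
- We deduce that a Bag-of-Nodes network with the full plain SE is universal on a class of graphs that does not depend on the edge probabilities (Theorem 3). The guarantee covers every choice of signs, bases and order of the eigenvectors. It gives no bound on the network size.

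## 2 Related work

**Spectral positional encodings** Eigenvector encodings were benchmarked by Dwivedi et al. (2020), and Kreuzer et al. (2021) combined them with eigenvalues. Lim et al. (2023) treat sign and basis ambiguity. Hordan et al. (2026) study incompleteness and canonicalization for graphs with simple spectrum. Our question concerns the information in the encoding, so it does not depend on the network that reads it.

**Spectral characterization of graphs** For the problem of determining a graph from its eigenvalues, see van Dam & Haemers (2003). Koval & Kwan (2024) found exponentially many graphs that are so determined. Xiang (2026) proved that almost all graphs are determined by the spectra of the graph and its complement. As in those works, we ask for uniqueness among *all* graphs. This is stronger than asking for a decoder that is usually correct on samples from one distribution.

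**Recovering graphs from eigenvectors** Segarra et al. (2017) and Pasdeloup et al. (2018) recover graphs from eigenvectors by convex optimization, and study uniqueness for random graphs numerically. De Castro et al. (2017) give identifiability conditions for generic real weights on a prescribed support. Genericity gives no information about 0/1 weights. We know of no earlier proof that almost every unweighted graph has only trivial commuting partners.

**Commuting matrices** Erdős & Rényi (1963a) proved that almost every adjacency matrix commutes with no permutation matrix other than $I$. Deneanu & Vu (2019) and Ferber et al. (2022) bound the probability that a random sign matrix commutes with its own transpose. In our problem the second matrix is chosen after the first is seen.

**Methods** Lemma 1 is a Halász-type inequality, proved by the Hölder argument used in Ferber et al. (2022). Lemma 2(c) adapts the coin-weighing argument of Erdős & Rényi (1963b). Lemma 5 adapts the pinning method of Montanari (2008) and Raghavendra & Tan (2012). The new step is to use these tools to turn commutation into an entrywise relation.

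## 3 Preliminaries

Graphs are simple and have vertex set $[n]$. For a graph $G$, let $A$ be its adjacency matrix, $d=A\mathbf 1$ its degree vector and $D=\operatorname{diag}(d)$. We write $J=\mathbf 1\mathbf 1^{\mathrm T}$, $\bar S=[n]\setminus S$, and $\circ$ for the entrywise product. We consider the matrices

$$A,\qquad L=D-A,\qquad N_\sigma=(D+\sigma I)^{-1/2}(A+\sigma I)(D+\sigma I)^{-1/2}\quad(\sigma\in\{0,1\}).$$

The matrix $N_1$ is the one used to define UBoN. The matrix $N_0$ has the same eigenvectors as the normalized Laplacian, and is defined only for graphs without isolated vertices.

**Definition 1.** *Let $0<\rho\le1/2$. A graph is **$\rho$-random** if its edges are independent and each has probability in $[\rho,1-\rho]$.*

This includes the uniform random graph $G(n,1/2)$ and stochastic block models with probabilities in that interval. It also includes any fixed graph after each pair has been flipped independently with probability $\rho$.

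An event holds **with exponentially high probability** if its probability is at least $1-e^{-cn}$ for $n\ge n_0$. The constants $c>0$ and $n_0$ depend only on $\rho$ and on other parameters declared fixed.

### 3.1 The limit of plain spectral embedding

The SE of a graph is an orthogonal matrix $U$ whose columns are eigenvectors of the chosen graph matrix. Given node features $F$, a Bag-of-Nodes network computes

$$\operatorname{BoN}([F,U])=\operatorname{MLP}_{\rm graph}\Big(\sum_{i=1}^n\operatorname{MLP}_{\rm node}(F_{i,:},U_{i,:})\Big).$$

**Definition 2.** *Fix one of the matrix types above. A graph $H$ on $[n]$ is a **mate** of $G$ if their matrices have a common orthonormal eigenbasis, or equivalently if they commute.*

Two graphs can produce the same bag of SE rows exactly when one is isomorphic to a mate of the other. Some mates are unavoidable. The edgeless graph has a scalar matrix whenever its matrix is defined. For the Laplacian, the complete graph and the complement of $G$ are also mates.

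## 4 Building universal networks without eigenvalues

Section 4.1 classifies the matrices with few values that commute with a random graph. Section 4.2 lists its mates, and Section 4.3 draws the consequence for Bag-of-Nodes networks.

### 4.1 What commutes with a random graph

Every polynomial in $A$ commutes with $A$, so some restriction on the second matrix is necessary. It is enough to restrict the number of values it takes.

**Theorem 1.** *Fix $\rho$ and a positive integer $q$, and let $G$ be $\rho$-random. With exponentially high probability, the following hold for every real $n\times n$ matrix $X$ with at most $q$ distinct off-diagonal entries.*

1. *If $AX=XA$, then $X\in\operatorname{span}(A,I)$.*
2. *If $LX=XL$, then $X\in\operatorname{span}(L,I,J)$.*

The values of $X$ may depend on $G$. The theorem thus covers directed and signed graphs with boundedly many edge weights and arbitrary vertex weights. Permutation matrices are a special case with $q=2$.

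The proof, in Appendix A.1, has four steps. Each restricts attention to a smaller set of graphs, at a controlled cost in probability.

1. Fixing a small fraction of the rows of $A$ and $X$ makes each column of $X$ a function of the same column of $A$.
2. An entropy argument gives $X_{ij}=S_{ij}A_{ij}+C_{ij}$ with fixed matrices $S$ and $C$.
3. Commutation forces nearly all $S_{ij}$ to equal one number $s$. It then forces $X-sA$ to differ from a scalar matrix by a matrix of small rank.
4. The range of that difference is a small invariant subspace with a simple basis. We rule out all nontrivial subspaces of this kind.

### 4.2 Graphs with a common eigenbasis

**Theorem 2.** *Fix $\rho$ and let $G$ be $\rho$-random. With exponentially high probability, the mates of $G$ are exactly those in the following table.*

| Matrix | Mates of $G$ |
|---|---|
| $A$ | $G$, the edgeless graph |
| $L$ | $G$, its complement, the edgeless graph, the complete graph |
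| $N_1$ | $G$, the edgeless graph |
| $N_0$ | $G$ |

Taking $\rho=1/2$ shows that almost all graphs are determined by their eigenvectors, up to the listed exceptions. Even the order of the eigenvalues is not needed.

The normalized cases need a further argument, because the degrees of the mate enter its normalization. The proof is in Appendix A.2.

### 4.3 Bag of Nodes with plain SE

Let $\mathcal R_n$ be the set of graphs on $[n]$ that have at least one edge and whose only $N_1$-mates are themselves and the edgeless graph. This set is defined without reference to a distribution. By Theorem 2, a $\rho$-random graph belongs to it with exponentially high probability.

**Theorem 3.** *Fix $n$ and a feature dimension $m$. Let $f(G,F)$ be real-valued, invariant under relabeling and continuous in $F\in[0,1]^{n\times m}$. For every $\varepsilon>0$ there is a BoN network such that*

$$\big|\operatorname{BoN}([F,U])-f(G,F)\,\mathbb 1[G\in\mathcal R_n]\big|<\varepsilon$$

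*for every graph $G$ with at least one edge, every $F\in[0,1]^{n\times m}$ and every orthonormal eigenbasis $U$ of $N_1(G)$.*

Thus plain SE is universal on $\mathcal R_n$. Taking $f=1$ gives a network that also recognizes, among all graphs with an edge, those to which the guarantee applies. The proof is in Appendix A.3.

## 5 Scope of the results

**The failure probability.** In $G(n,1/2)$, vertices 1 and 2 have the same neighbors among the other vertices with probability $2^{-(n-2)}$. Then $e_1-e_2$ is an eigenvector of $L$, so the graph with the single edge $\{1,2\}$ is a Laplacian mate. The exponential bound in Theorem 2 is therefore optimal up to the constant $c$.

**The number of values.** In $G(n,1/2)$, the matrix $A^2$ typically has $O(\sqrt{n\log n})$ distinct entries and lies outside $\operatorname{span}(A,I)$. Theorem 1 fails once $q$ is that large. We do not locate the threshold.

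**Finite precision.** For $A$ and $L$, suppose two graphs have eigenbases at distance less than $1/(4n^2)$ in operator norm. Their matrices have norm at most $n$, so the commutator has norm less than 1. It is an integer matrix and hence vanishes. In these cases, $O(\log n)$ bits per eigenvector entry are enough.

**Truncation.** Our theorems use the full eigenbasis. If the characteristic polynomial of $A$ is irreducible over $\mathbb Q$, one common adjacency eigenvector already makes $H$ a mate. Indeed, the kernel of the commutator contains all Galois conjugates of that vector, and they span $\mathbb R^n$. We do not prove irreducibility, so we make no unconditional claim about truncated SE.

## 6 Conclusion

For graphs with independent edge probabilities bounded away from 0 and 1, a full eigenbasis determines the graph with exponentially high probability, apart from trivial mates. The obstruction that motivates adding eigenvalues to a Bag-of-Nodes model is therefore exponentially rare in these models. Sparse graphs and efficient reconstruction are not covered by our results.

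## References

Anonymous. Universal Graph Neural Networks without Message Passing. Manuscript under double-blind review, n.d.

Y. De Castro, T. Espinasse, and P. Rochet. Reconstructing undirected graphs from eigenspaces. *JMLR*, 18, 2017.

A. Deneanu and V. Vu. Random matrices: probability of normality. *Advances in Mathematics*, 346, 2019.

V. P. Dwivedi, C. K. Joshi, T. Laurent, Y. Bengio, and X. Bresson. Benchmarking graph neural networks. arXiv:2003.00982, 2020.

P. Erdős and A. Rényi. Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.*, 14, 1963a.

P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8, 1963b.

A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. *Combinatorics, Probability and Computing*, 31, 2022.

S. Hordan, N. Dym, and T. Seppelt. Weisfeiler-Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.

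K. Hornik, M. Stinchcombe, and H. White. Multilayer feedforward networks are universal approximators. *Neural Networks*, 2, 1989.

I. Koval and M. Kwan. Exponentially many graphs are determined by their spectrum. *Quarterly Journal of Mathematics*, 75, 2024.

D. Kreuzer, D. Beaini, W. Hamilton, V. Létourneau, and P. Tossou. Rethinking graph transformers with spectral attention. In *NeurIPS*, 2021.

D. Lim, J. Robinson, L. Zhao, T. Smidt, S. Sra, H. Maron, and S. Jegelka. Sign and basis invariant networks for spectral graph representation learning. In *ICLR*, 2023.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 47, 1988.

B. Pasdeloup, V. Gripon, G. Mercier, D. Pastor, and M. Rabbat. Characterization and inference of graph diffusion processes from observations of stationary signals. *IEEE Trans. Signal Inf. Process. Netw.*, 4, 2018.

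P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro. Network topology inference from spectral templates. *IEEE Trans. Signal Inf. Process. Netw.*, 3, 2017.

E. R. van Dam and W. H. Haemers. Which graphs are determined by their spectrum? *Linear Algebra and its Applications*, 373, 2003.

Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep Sets. In *NeurIPS*, 2017.

## A Proofs

In A.1 and A.2, $G$ is $\rho$-random and $n$ is large in terms of the fixed parameters. Logarithms are natural. We often use Odlyzko's (1988) observation that independent bits with means in $[\rho,1-\rho]$ satisfy a linear system of rank $r$ with probability at most $(1-\rho)^r$. To see this, condition on all variables except $r$ pivot variables.

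### A.1 Proof of Theorem 1

We treat all matrix types together. Let $(M,W)$ be one of

$$(A,\ I),\qquad(A-D,\ I),\qquad\big(A+\sigma I,\ (D+\sigma I)^{-1}\big).$$

If $d_i+\sigma=0$, set $W_{ii}=1$; Lemma 2(a) excludes this case. Write $w_i=W_{ii}$ and $P=WM$. The matrix $M$ agrees with $A$ off the diagonal, and $M_{ii}$ and $w_i$ depend only on $d_i$. If there is no isolated vertex, both $M\mathbf 1$ and $W^{-1}\mathbf 1$ lie in $\operatorname{span}(\mathbf 1,d)$. We study the equation

$$MWX=XWM.\tag{1}$$

It says that $WX$ commutes with $P$. Equivalently, $W^{1/2}XW^{1/2}$ commutes with $W^{1/2}MW^{1/2}$.

**Proposition 1.** *Fix $q$. With exponentially high probability, the following holds. Let $X$ be an integer solution of (1) with at most $q$ distinct off-diagonal entries and with $|X_{ij}|\le n^q$ for all $i,j$. Then $X\in\operatorname{span}(M,I,J)$ in the Laplacian case, and $X\in\operatorname{span}(M,W^{-1})$ in the other cases.*

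We need six lemmas. The first is an anti-concentration bound in a form that lets us keep degrees fixed. Put

$$\epsilon_\ell=\int_0^1(1-\rho^3\sin^2\pi\theta)^\ell\,d\theta .$$

Then $\epsilon_1<1$, and $\epsilon_\ell$ decreases to 0.

**Lemma 1.** *Let $\xi_1,\xi_1',\dots,\xi_m,\xi_m'$ be independent bits with means in $[\rho,1-\rho]$, and let $\alpha_t=\xi_t+\xi_t'$. For real vectors $z_1,\dots,z_m$, put*

$$p(z,\alpha)=\max_y\Pr\Big[\sum_t\xi_tz_t=y\ \Big|\ \alpha\Big].$$

*(a) We have $\mathbb E\sup_zp(z,\alpha)\le\epsilon_m$, where the supremum is over nonzero scalars $z_1,\dots,z_m$.*

*(b) If fixed vectors $z_1,\dots,z_m$ split into $\ell$ linearly independent families, then $\mathbb E\,p(z,\alpha)\le\epsilon_\ell^{m/\ell}$.*

*Proof.* We have $\Pr[\alpha_t=1]\ge\rho$. Given $\alpha_t=1$, the bit $\xi_t$ has mean in $[\rho^2,1-\rho^2]$, so $|\mathbb E\,e^{2\pi \mathrm i\theta\xi_t}|\le1-\rho^2\sin^2\pi\theta$.

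Let $\theta$ be a Haar-random homomorphism from the discrete group generated by the $z_t$ to $\mathbb R/\mathbb Z$. Its values on linearly independent vectors are independent and uniform. Fourier inversion gives

$$p(z,\alpha)\le\mathbb E_\theta\prod_{t:\alpha_t=1}\big(1-\rho^2\sin^2\pi\theta(z_t)\big).$$

For (a), let $a$ be the number of factors. Hölder's inequality bounds the right side by $\int_0^1(1-\rho^2\sin^2\pi u)^a\,du$, which does not depend on $z$. Its mean over $\alpha$ is at most $\epsilon_m$.

For (b), average over $\alpha$ first to obtain the bound $\mathbb E_\theta\prod_t(1-\rho^3\sin^2\pi\theta(z_t))$. Then apply Hölder's inequality with one factor for each family. □

Call an array **$K$-short** if each entry is a fraction whose numerator and denominator have absolute value at most $n^K$. There are $n^{O(1)}$ such fractions.

**Lemma 2.** *There is $\kappa_0=\kappa_0(\rho)>0$ such that, for fixed $K\ge2$ and $\beta\in(0,1/2)$, the following hold with exponentially high probability.*

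*(a) Any two vertices have a common neighbor. Every induced subgraph on at least $n/2$ vertices has more than $K$ distinct degrees.*

*(b) If $|S|\le\kappa_0n$, then the columns of $A_{\bar S,S}$, together with $\mathbf 1_{\bar S}$ and $d_{\bar S}$, are linearly independent.*

*(c) Let $R=\{1,\dots,2\lfloor\beta n/2\rfloor\}$. Then $A_{R,\bar R}W_{\bar R,\bar R}\,x\ne0$ for every nonzero $K$-short vector $x$ with at most $K$ distinct entries.*

*Proof.* (a) Two given vertices have no common neighbor with probability at most $(1-\rho^2)^{n-2}$.

For the degrees, fix the vertex set and a list of $K$ values. Split the set into two parts of size at least $n/5$, and condition on all edges except those between the parts. The degrees in the first part are then independent, and each lies in the list with probability $O(n^{-1/2})$. A union bound over at most $2^nn^K$ choices proves the claim.

(b) Subtracting the columns of $A_{\bar S,S}$ from $d_{\bar S}$ gives the degree vector of $G[\bar S]$. By (a), it is linearly independent of $\mathbf 1$. Condition on $G[\bar S]$ and expose the columns one at a time. Each lies in the span of the earlier vectors with probability at most $(1-\rho)^{n-2|S|-1}$. For small $\kappa_0$, a union bound over $S$ and the columns succeeds.

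(c) Condition on $G[\bar R]$ and on the sums $A_{2t-1,i}+A_{2t,i}$ for $2t\in R$ and $i\in\bar R$. This fixes $W_{\bar R,\bar R}$. Let $x$ have $m$ nonzero entries. Applying Lemma 1(a) independently to the odd rows of $R$ shows that $x$ lies in the kernel with probability at most $\epsilon_m^{|R|/2}$.

There are at most $n^{O(1)}\binom nmK^m$ such vectors. For $m\le n/\log n$, this number is $e^{o(n)}$ and $\epsilon_m\le\epsilon_1<1$. For larger $m$, it is $e^{O(n)}$ and $\epsilon_m=o(1)$. Both ranges contribute $e^{-\Omega(n)}$. □

**Lemma 3.** *For every $K\ge2$ there is $\kappa=\kappa(\rho,K)\in(0,1/4)$ such that the following holds with exponentially high probability. Let $Y$ be a $P$-invariant subspace of dimension $k$, with $1\le k\le\kappa n$. Suppose $Y$ is the column space of $\Omega B$, where $\Omega\in\{I,W\}$ and $B$ is a $K$-short $n\times k$ matrix. Suppose also that all but at most $k$ entries of $B$ lie in a set $\Sigma$ of size at most $K$. Then $Y=\mathbb R\mathbf 1$.*

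*Proof.* Choose $\ell\ge2$ with $\epsilon_\ell\le K^{-2}$, and put

$$\kappa=\min\Big\{\frac{\kappa_0}4,\ \frac1{8\ell(2\ell+3)}\Big\}.$$

Assume Lemma 2(a) and (b), and let $Y\ne\mathbb R\mathbf 1$ be as in the statement. Write $y_i\in\mathbb R^k$ for the rows of $\Omega B$. Invariance gives a linear map $\Psi$ such that

$$w_i\sum_jM_{ij}y_j=\Psi y_i\qquad(i\in[n]).\tag{2}$$

*Choosing indices.* Choose a set $T_0$ of at most $2k$ indices that contains every row with an entry outside $\Sigma$, and whose vectors $y_i$ span $\mathbb R^k$.

For $s=1,\dots,\ell$ in turn, choose a maximal family $\mathcal F_s$ of disjoint pairs $(j,j')$ of unused indices whose differences $y_j-y_{j'}$ are linearly independent. Let $E_s$ be their span and $k_s=\dim E_s$. By maximality, the vectors $y_i$ still unused after step $s$ lie in one coset of $E_s$. In particular, $k\ge k_1\ge\dots\ge k_\ell$.

Let $T$ consist of all used indices and one more index $i_0$. Then $|T|\le(2\ell+3)k\le n/2$, and

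$$y_i\in y_{i_0}+E_\ell\qquad(i\notin T).\tag{3}$$

*A lower bound on $k_1$.* Let $S$ consist of $T_0$ and the indices in $\mathcal F_1$, so $|S|\le4k\le\kappa_0n$. Let $\tau:\mathbb R^n\to\mathbb R^{\bar S}/\mathbb R\mathbf 1$ be restriction modulo constants. Then $\dim\tau(Y)\le k_1$.

Suppose $\tau u=\tau Pu=0$. Write $u=a\mathbf 1+x$ with $x$ supported on $S$. For some scalar $b$,

$$A_{\bar S,S}\,x_S+a(M\mathbf 1)_{\bar S}=b(W^{-1}\mathbf 1)_{\bar S}.$$

Lemma 2(b) gives $x=0$. Hence the map $u\mapsto(\tau u,\tau Pu)$ from $Y$ to $\tau(Y)^2$ has kernel inside $\mathbb R\mathbf 1$. Since $Y\ne\mathbb R\mathbf 1$, we get $2k_1\ge\max(1,k-1)$, and so $k_1\ge k/4$.

*The union bound.* For each $k$, enumerate the type of $\Omega$, the set $\Sigma$, the chosen indices and pairs, the rows of $B$ in $T$, and the degrees on $T$. There are at most $n^{O(k)}K^{k|T|}\le n^{O(k)}K^{kn/(8\ell)}$ choices. Each fixes $y_j$ for $j\in T$. We use the enumerated degrees as numbers and do not condition on their being correct.

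Now condition on all entries of $A$ except $A_{ij}$ and $A_{ij'}$ with $i\notin T$ and $(j,j')$ a chosen pair. Condition also on the sums $A_{ij}+A_{ij'}$. This fixes the degrees outside $T$ and the rows of $A$ in $T_0$.

By (3), each remaining row of $B$ lies in a known affine space of dimension $k_\ell$. Such a space contains at most $K^{k_\ell}$ points of $\Sigma^k$. Enumerate these rows too. All $y_i$ are now fixed, and the equations (2) for $i\in T_0$ determine $\Psi$.

For $i\notin T$, equation (2) prescribes the value of $\sum_{(j,j')}A_{ij}(y_j-y_{j'})$. Different $i$ involve disjoint sets of edges. Averaging over the conditioning, Lemma 1(b) bounds the contribution of each $i$, including the enumeration of its row, by

$$K^{k_\ell}\epsilon_\ell^{(k_1+\dots+k_\ell)/\ell}\le K^{k_\ell}K^{-2(k_1/\ell+k_\ell/2)}\le K^{-k/(2\ell)}.$$

There are at least $n/2$ such indices. The total probability is at most $\sum_{k\ge1}n^{O(k)}K^{-kn/(8\ell)}=e^{-\Omega(n)}$. □

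In Lemmas 4 and 6, the matrices $\Delta$, $\Delta'$ and $W$ are deterministic and diagonal, and $W$ is positive definite.

**Lemma 4.** *Fix $\kappa>0$. Let $Z=\pm Z^{\mathrm T}$ be a deterministic real matrix with $\operatorname{rank}(Z-\mu W^{-1})\ge\kappa n$ for every real $\mu$. Then*

$$\Pr\big[(A+\Delta)WZ=ZW(A+\Delta)\big]\le e^{-\rho\kappa n^2/5}.$$

*Proof.* Put $Z'=W^{1/2}ZW^{1/2}$. We bound the codimension, within the real symmetric matrices, of those that commute with $Z'$.

If $Z'$ is symmetric, its eigenvalue multiplicities $m_a$ are at most $(1-\kappa)n$. The codimension is $(n^2-\sum_am_a^2)/2\ge\kappa n^2/2$.

Suppose $Z'$ is antisymmetric, of rank $k\ge\kappa n$. A commuting symmetric matrix is determined by two restrictions. One is a real symmetric map on $\ker Z'$. The other is a Hermitian map on the positive eigenspace of $\mathrm iZ'$, which has dimension $k/2$. The codimension is therefore at least

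$$\binom{n+1}2-\binom{n-k+1}2-\frac{k^2}4\ge\frac{kn}4 .$$

Restricting to zero diagonal loses at most $n$. Our event is thus a linear system of rank at least $\kappa n^2/4-n$ in the edge variables, and Odlyzko's bound applies. □

The next lemma is the main step. It does not involve commutation.

**Lemma 5.** *For every $q$ and $\eta>0$ there is $\delta\in(0,1/4)$ with the following property. Let $\mathcal B$ be a set of graphs with $\Pr[\mathcal B]\ge e^{-\delta n^2}$. For $i<j$, let $X_{ij}$ be a function on $\mathcal B$ with at most $q$ values. Suppose that, on $\mathcal B$, each $X_{ij}$ is determined by row $i$ of $A$ and is also determined by row $j$ of $A$. Then there is $\mathcal B'\subseteq\mathcal B$ with $\Pr[\mathcal B']\ge e^{-\eta n^2}$ on which each $X_{ij}$ is determined by $A_{ij}$.*

*Proof.* Take all entropies under the law conditioned on $\mathcal B$. For a set $E$ of vertex pairs, let $\mathcal D(E)$ be the relative entropy of the conditioned law of $A_E$ with respect to its original law. This function is nonnegative, increasing and at most $\delta n^2$.

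The original law is a product, so $\mathcal D(E)$ equals $-H(A_E)$ plus an additive function of $E$. For disjoint $E_0,E_1,E_2$, it follows that

$$I(A_{E_1};A_{E_2}\mid A_{E_0})=\mathcal D(E_0\cup E_1\cup E_2)-\mathcal D(E_0\cup E_1)-\mathcal D(E_0\cup E_2)+\mathcal D(E_0).\tag{4}$$

In particular, $\mathcal D$ is supermodular.

For a vertex set $V$, let $E(V)$ be the set of pairs meeting $V$, and put $\phi(V)=\mathcal D(E(V))$. For $i,j\notin V$, take

$$E_0=E(V)\cup\{ij\},\qquad E_1=E(V+i)\setminus E_0,\qquad E_2=E(V+j)\setminus E_0.$$

These sets are disjoint. Given $A_{E_0}$, the variable $X_{ij}$ is a function of $A_{E_1}$ and also a function of $A_{E_2}$. Data processing and (4) give

$$\begin{aligned}H(X_{ij}\mid A_{ij},A_{E(V)})\le{}&\big[\phi(V+i+j)-\phi(V+i)-\phi(V+j)+\phi(V)\big]\\&+\big[\mathcal D(E(V)\cup\{ij\})-\mathcal D(E(V))\big].\end{aligned}\tag{5}$$

By supermodularity, the second bracket sums to at most $\delta n^2$ over the pairs in $\bar V$.

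Let $\phi_t$ be the mean of $\phi(V)$ over $|V|=t$, and put $g_t=\phi_{t+1}-\phi_t\ge0$. The mean of the first bracket over $|V|=t$ and pairs in $\bar V$ is $g_{t+1}-g_t$. Put $b=\lceil\delta^{1/4}n\rceil$. Since $\sum_tg_t\le\delta n^2$, some $t_1\in[b,2b)$ has $g_{t_1}\le\delta n^2/b$. Telescoping gives $t<t_1$ with

$$g_{t+1}-g_t\le\delta n^2/b^2\le\sqrt\delta .$$

By (5), some set $V$ with $|V|<2b$ therefore satisfies

$$\sum_{\{i,j\}\subseteq\bar V}H(X_{ij}\mid A_{ij},A_{E(V)})\le\binom n2\sqrt\delta+\delta n^2\le\sqrt\delta\,n^2 .$$

Predict each of these $X_{ij}$ by its most likely value given $A_{ij}$ and $A_{E(V)}$. The error probability is at most the conditional entropy, because $1-p_{\max}\le-\log p_{\max}\le H$. By Markov's inequality, with conditional probability at least $1/2$ there are at most $2\sqrt\delta\,n^2$ errors.

For each graph with this few errors, record $A$ and $X$ on $E(V)$, the set of errors, and the true values of $X$ there. The number of records is at most

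$$(2q)^{2bn}\sum_{m\le2\sqrt\delta n^2}\binom{n^2}mq^m\le e^{\eta n^2/2}$$

if $\delta$ is small. Among graphs with a given record, each $X_{ij}$ is a function of $A_{ij}$. The most likely record has unconditioned probability at least $\frac12e^{-\delta n^2-\eta n^2/2}$. Taking $\delta<\eta/4$ completes the proof. □

**Lemma 6.** *For every $\gamma>0$ there is $c_1=c_1(\rho,\gamma)>0$ with the following property. Let $S$ and $C$ be deterministic real matrices with zero diagonal. Suppose that, for every real $s$, at least $\gamma n^2$ off-diagonal entries of $S$ differ from $s$. Then $M=A+\Delta$ and $X=S\circ A+C+\Delta'$ satisfy (1) with probability at most $e^{-c_1n^2}$.*

*Proof.* For uniformly random distinct $i,k,j,l$, we have $S_{ik}\ne S_{jl}$ with probability at least $\gamma-O(1/n)$. This implies $S_{ik}\ne S_{kj}$ or $S_{kj}\ne S_{jl}$. Hence at least $\gamma n^3/3$ triples of distinct indices $(i,k,j)$ have $S_{ik}\ne S_{kj}$.

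By averaging, some partition $[n]=V_1\cup V_2\cup V_3$ places at least $\gamma n^3/81$ of these triples in $V_1\times V_2\times V_3$. Put $\gamma'=\gamma/200$. Call $i\in V_1$ *good* if it lies in at least $\gamma'n^2$ of them. There are at least $\gamma'n$ good indices.

For $i\in V_1$ and $j\in V_3$, entry $(i,j)$ of (1) has the form

$$\sum_{k\in V_2}A_{ik}w_kQ^{(i)}_{kj}=r_{ij},\qquad Q^{(i)}_{kj}=(S_{kj}-S_{ik})A_{kj}+C_{kj},\tag{6}$$

where $r_{ij}$ does not depend on $A_{V_1,V_2}$.

For good $i$, the matrix $Q^{(i)}$ has independent entries, at least $\gamma'n^2$ of which are nonconstant. If its rank is at most $\gamma'n/4$, it is determined by the rows and columns through a maximal nonsingular submatrix. These contain at most $\gamma'n^2/2$ entries. Enumerating the submatrix and conditioning on those entries gives

$$\Pr[\operatorname{rank}Q^{(i)}\le\gamma'n/4]\le4^n(1-\rho)^{\gamma'n^2/2}.$$

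Now condition on all edges outside $V_1\times V_2$, and suppose every good $i$ has larger rank. The systems (6) involve independent rows of $A_{V_1,V_2}$. They all hold with probability at most $(1-\rho)^{\gamma'^2n^2/4}$. □

*Proof of Proposition 1.* If $X$ solves (1), so do $X+X^{\mathrm T}$ and $X-X^{\mathrm T}$. After enlarging $q$, it suffices to treat $X^{\mathrm T}=\pm X$. Choose constants in the following order:

- $K=q^2+2q+6$, and $\kappa$ from Lemma 3;
- $c_0=\rho\kappa/5$ and $\gamma=c_0/2$, and $c_1$ from Lemma 6;
- $0<\eta<\min(c_1,c_0/2)$, and $\delta$ from Lemma 5;
- $\beta=\delta/(4\log 2q)$, which determines the set $R$ in Lemma 2(c).

Let $\mathcal B_0$ be the set of graphs that satisfy the conclusions of Lemmas 2 and 3 but have a counterexample $X$ with $X^{\mathrm T}=\pm X$. Choose one such $X$ for each graph. It suffices to show that $\Pr[\mathcal B_0]<e^{-\delta n^2/2}$. Suppose otherwise.

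*Step 1: columns of $X$ are determined by rows of $A$.* Classify the graphs in $\mathcal B_0$ by the sign in $X^{\mathrm T}=\pm X$, the set $\Sigma$ of off-diagonal values of $X$, the diagonal of $X$, the degree vector, and the rows of $A$ and $X$ indexed by $R$. There are at most $n^{O(n)}(2q)^{\beta n^2}\le e^{\delta n^2/2}$ classes. Some class $\mathcal B$ has probability at least $e^{-\delta n^2}$. On this class, $W$ and the diagonal of $M$ are fixed.

Equation (1) gives

$$M_{R,:}\,W\,X_{:,i}=X_{R,:}\,W\,M_{:,i}.$$

Suppose two graphs in $\mathcal B$ have the same row $i$, and let $x$ be the difference of their columns $X_{:,i}$. Then $x$ vanishes on $R$ and at $i$, its entries lie in $\Sigma-\Sigma$, and $A_{R,\bar R}W_{\bar R,\bar R}\,x_{\bar R}=0$. Lemma 2(c) gives $x=0$. Since $X_{ij}=\pm X_{ji}$, each $X_{ij}$ is determined on $\mathcal B$ both by row $i$ and by row $j$ of $A$.

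*Step 2: entries of $X$ are determined by entries of $A$.* Lemma 5 gives $\mathcal B'\subseteq\mathcal B$, of probability at least $e^{-\eta n^2}$, on which

$$X_{ij}=S_{ij}A_{ij}+C_{ij}\qquad(i\ne j)$$

for fixed $S$ and $C$. We take $S_{ij}=0$ when $A_{ij}$ is constant on $\mathcal B'$. Then $S_{ij}\in\Sigma-\Sigma$, and $S$ has the same symmetry type as $X$.

*Step 3: reduction to small rank.* Since $\eta<c_1$, Lemma 6 gives a number $s$ such that $S_{ij}=s$ for all but fewer than $\gamma n^2$ off-diagonal positions. Thus $s\in\Sigma-\Sigma$, and $s=0$ in the antisymmetric case.

Fix the most likely values of $A$ at the exceptional positions. This gives $\mathcal B''\subseteq\mathcal B'$ with

$$\Pr[\mathcal B'']\ge2^{-\gamma n^2}e^{-\eta n^2}>e^{-c_0n^2}.$$

On $\mathcal B''$, the matrix $Z=X-sM$ is one fixed integer matrix. It satisfies $Z^{\mathrm T}=\pm Z$ and $MWZ=ZWM$. By Lemma 4, there is a real $\mu$ with

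$$k:=\operatorname{rank}(Z-\mu W^{-1})<\kappa n.$$

*Step 4: small rank is trivial.* Fix a graph in $\mathcal B''$. The matrix $Z$ has at most $2q$ off-diagonal values, and its entries have absolute value at most $3n^{q+1}$.

The integer polynomial $\det(tW^{-1}-Z)$ has leading coefficient at most $n^n$, and $\mu$ is a root of multiplicity greater than $n/2$. Therefore $\mu$ is rational, and Gauss's lemma bounds its denominator by $n^2$. Since $\mu$ is an eigenvalue of $WZ$, we also have $|\mu|\le3n^{q+2}$. It follows that $Z-\mu W^{-1}$ is $(q+6)$-short.

If $k=0$, then $X=sM+\mu W^{-1}$ is not a counterexample. Suppose $k\ge1$. The range of $WZ-\mu I$ is $P$-invariant. It is spanned by $W$ times $k$ columns of $Z-\mu W^{-1}$, and each column contains just one diagonal entry. By Lemma 3, this range is $\mathbb R\mathbf 1$. With $h=W^{-1}\mathbf 1$, we obtain

$$Z-\mu W^{-1}=hz^{\mathrm T},\qquad z\ne0.$$

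If $Z$ is antisymmetric, then $hz^{\mathrm T}+zh^{\mathrm T}=-2\mu W^{-1}$. The left side has rank 1 or 2 and the right side has rank 0 or $n$, which is impossible. So $Z$ is symmetric, and $z=\nu h$ with $\nu\ne0$. There are three cases.

- For the Laplacian, $hh^{\mathrm T}=J$, so $X$ is not a counterexample.
- For the adjacency matrix, invariance of $\mathbb R\mathbf 1$ makes $G$ regular, contrary to Lemma 2(a).
- For the normalized matrices, the numbers $Z_{1j}=\nu h_1h_j$ with $j\ne1$ take at most $2q$ values. Thus $G$ has at most $2q+1$ distinct degrees, again contrary to Lemma 2(a).

Each case is a contradiction. □

It remains to pass from integer to real matrices.

*Proof of Theorem 1.* Here $W=I$. Assume Lemma 2(a), and Proposition 1 with $q+2$ in place of $q$. Let $X$ commute with $M$. Subtracting a multiple of $I$, we may assume $X_{11}=0$.

Write the off-diagonal part of $X$ as $\sum_ax_aB_a$, where the at most $q$ zero-one matrices $B_a$ partition the off-diagonal positions. For an edge $ij$, commutation gives

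$$X_{ii}-X_{jj}=\sum_ax_a(MB_a-B_aM)_{ij}.$$

The coefficients are integers of size $O(n)$. Every vertex is within distance two of vertex 1. Hence $X=\sum_ax_aB_a'$, where $B_a'$ is $B_a$ plus an integer diagonal matrix with entries $O(n)$.

The condition that $\sum_ax_aB_a'$ commute with $M$ is a homogeneous linear system in at most $q$ unknowns, with integer coefficients $O(n)$. By Cramer's rule, its solution space is spanned by integer vectors with entries $O(n^q)$. Each gives an integer commuting matrix with at most $q$ off-diagonal values and entries at most $n^{q+2}$ in absolute value. Proposition 1 places these matrices in the required span, and $X$ is a linear combination of them. □

### A.2 Proof of Theorem 2

*Proof.* The listed graphs are always mates, so we need only exclude others. For $A$, Theorem 1 gives $A(H)=sA$, and therefore $s\in\{0,1\}$. For $L$, it shows that $A(H)_{ij}$ is the same function of $A_{ij}$ for all $i\ne j$. The four functions from $\{0,1\}$ to itself give the four listed graphs.

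Now let $H$ be an $N_\sigma$-mate. Use the normalized pair $(M,W)$, and assume Proposition 1 with $q=2$ and Lemmas 2(a) and 3 with $K=3$. Put

$$X=A(H)+\sigma I,\qquad h=M\mathbf 1,\qquad g=X\mathbf 1.$$

Both $h$ and $g$ are positive vectors. Square roots below are entrywise.

Since $G$ is connected, $\sqrt h$ spans the eigenspace of $N_\sigma(G)$ for eigenvalue 1. By commutation, it is also an eigenvector of $N_\sigma(H)$. Its eigenvalue there is 1, because it is not orthogonal to $\sqrt g$.

The eigenspace $E$ of $N_\sigma(H)$ for eigenvalue 1 is spanned by the vectors $\sqrt g\circ\mathbf 1_C$, where $C$ runs over the components of $H$. Thus $g$ is proportional to $h$ on each component, and $E$ is spanned by the vectors $\sqrt h\circ\mathbf 1_C$.

Both $E$ and $E^\perp$ are invariant under $N_\sigma(G)$. Since $P=W^{1/2}N_\sigma(G)W^{-1/2}$, the following spaces are $P$-invariant:

$$Y_1=W^{1/2}E=\operatorname{span}\{\mathbf 1_C\},$$

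$$Y_2=W^{1/2}E^\perp=W\operatorname{span}\{e_i-e_j:\ i,j\text{ in the same component of }H\}.$$

Let $k$ be the number of components of $H$.

- If $k\le\kappa n$, Lemma 3 applied to $Y_1$ gives $k=1$.
- If $1\le n-k\le\kappa n$, Lemma 3 gives $Y_2=\mathbb R\mathbf 1$. This is impossible, since $\mathbf 1\in Y_1$ and $Y_1\cap Y_2=0$.
- If $\kappa n<k<n-\kappa n$, let $\Pi$ be the orthogonal projection onto $E$. The matrix $Z=W^{-1/2}\Pi W^{-1/2}$ solves (1) and meets the rank hypothesis of Lemma 4. It is determined by the partition into components and the degrees of $G$. The probability that this case occurs for any $H$ is therefore at most $n^{2n}e^{-\rho\kappa n^2/5}$.

Outside this last event, $H$ is edgeless or connected. The edgeless graph is admissible only for $\sigma=1$. If $H$ is connected, then $g$ is a multiple of $h$, so $N_\sigma(H)$ is a nonzero multiple of $W^{1/2}XW^{1/2}$. Hence $X$ solves (1). Proposition 1 gives $A(H)=sA$, and so $H=G$. □

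### A.3 Proof of Theorem 3

We use the universality of Deep Sets (Zaheer et al., 2017; Hornik et al., 1989): a continuous row-permutation-invariant function on a compact, row-permutation-invariant set of matrices of fixed size can be uniformly approximated by a BoN network.

*Proof.* For each graph $G$ with an edge, let $\mathcal U_G$ be the compact set of orthogonal matrices that diagonalize $N_1(G)$. On $[0,1]^{n\times m}\times\mathcal U_G$, define

$$\tilde f(F,U)=f(G,F)\,\mathbb 1[G\in\mathcal R_n].$$

If $\mathcal U_G$ meets $\mathcal U_H$ for two distinct graphs with edges, then they are mates. Neither belongs to $\mathcal R_n$, so both definitions give 0.

Thus $\tilde f$ is well defined on a finite union of compact sets. It is continuous on each, and hence on their union. It is invariant under row permutations, because $f$ and $\mathcal R_n$ are invariant under relabeling. The Deep Sets theorem gives the required network. □
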